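# Distributed Accelerated Proximal Coordinate Gradient Methods under Unequal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed accelerated proximal coordinate gradient method (DisAPCG) requires all blocks to be sampled with the same probability. We determine how large a relative deviation it can bear. With $\kappa$ blocks per iteration and convexity parameter $\mu$, the threshold is exactly $\sqrt{\mu/\kappa}$ as the number of blocks grows. Below it, the accelerated rate survives adversarial fluctuations. Above it, a constant imbalance between two nodes makes the worst-case error grow exponentially. Retuning the method moves the threshold to order $(\mu/\kappa)^{1/4}$ and no further. We then give a single-loop variant that keeps the accelerated rate, without a logarithmic loss, when only a lower bound on the probabilities is known.

## 1 Introduction

We study randomized coordinate methods for the composite problem

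$$\min_{x\in\mathbb R^N}\ F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^n\Psi_i(x_i), \tag{1}$$

where $f$ is smooth and strongly convex, and each $\Psi_i$ is a proper closed convex function of the block $x_i$.

The DisAPCG method of Ren and Zhu [2017] spreads the blocks over a cluster, updates $\kappa$ of them per iteration, and needs $O(\frac{n}{\sqrt{\kappa\mu}}\log\frac1\epsilon)$ iterations. To cope with stragglers, its authors suggest giving nodes different numbers of blocks and different batch sizes. They remark that the guarantee persists if all blocks keep the same sampling probability.

A cluster meets this condition only approximately. Batch sizes are rounded, and a node that works until the next barrier completes a varying number of updates. We therefore ask: *how nearly equal must the probabilities be?* Let $\delta$ be their largest relative deviation from $\kappa/n$. The answer has three parts.

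| Method | The complexity $O(\frac n{\sqrt{\kappa\mu}}\log\frac1\epsilon)$ holds for | Beyond this range |
|---|---|---|
| DisAPCG, $n$ large | $\delta\le(1-\theta)\sqrt{\mu/\kappa}$, any fixed $\theta>0$ | exponential growth for every $\delta>\sqrt{\mu/\kappa}$ |
| Best retuning | $\delta=O((\mu/\kappa)^{1/4})$ | contraction $1-\Theta(\mu/(n\delta^2))$ |
| Algorithm 2 | all probabilities $\Omega(\kappa/n)$ | rate proportional to their lower bound |

The case $\kappa=1$ covers the serial APCG method of Lin et al. [2014].

### 1.1 Related Work and Motivation

Accelerated coordinate descent originates with Nesterov [2012]. Fercoq and Richtárik [2015] and Lin et al. [2014] extended it to problem (1), and we borrow their way of tracking $\Psi$ through convex combinations. Non-uniform sampling is treated in [Allen-Zhu et al., 2016; Qu and Richtárik, 2016; Hanzely and Richtárik, 2019]. There the probabilities are fixed, known, and built into the updates. Here they differ from those the method assumes, and they may depend on the past.

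Momentum is known to be sensitive to errors. Gannot [2022] and Vasin et al. [2023] give sufficient conditions for full-gradient methods to tolerate relative errors on smooth problems. Assran and Rabbat [2020] exhibit divergence on finite sums. Closest to our question, Banman et al. [2022] show through a differential equation model that periodic covariate shift destabilizes stochastic gradient descent with momentum by parametric resonance. We use that mechanism for the lower bound on retuning, where we find its order and prove a matching upper bound. The threshold $\sqrt{\mu/\kappa}$ has a different cause, which involves the proximal step and sets in much earlier.

Plain coordinate descent is monotone, so it needs only a lower bound on the probabilities. Placing it inside an accelerated outer loop [Shalev-Shwartz and Zhang, 2014; Lin et al., 2015] preserves this property at the price of a logarithmic factor. Outer loops without that factor [Carmon et al., 2022] ask more of the inner solver than a contraction of its objective gap. Our Algorithm 2 avoids the factor directly. It replaces the outer loop by coin flips, as Kovalev et al. [2020] do for variance reduction.

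### 1.2 Outline of The Paper

Section 2 states the thresholds for DisAPCG and its retunings. Section 3 gives the new method and its implementation. Section 4 specializes the results to empirical risk minimization (ERM), and Section 5 concludes. All proofs are in the appendix.

## 2 The DisAPCG Method under Unequal Sampling

### 2.1 Notations, Assumptions and Settings

Let $\nabla_if$ be the partial gradient for block $i$, and let $U_i$ embed that block in $\mathbb R^N$. For a set $S$ of blocks, $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. Write $\|x\|_L^2=\sum_iL_i\|x_i\|^2$. Our assumptions are those of Ren and Zhu.

**Assumption 1.** *The function $f$ is convex and differentiable, and $\|\nabla_if(x+U_iv)-\nabla_if(x)\|\le L_i\|v\|$ for all $x,v,i$.*

**Assumption 2.** *For all $y\in\operatorname{dom}\Psi$ and all $u$, we have $f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\frac\mu2\|u-y\|_L^2$.*

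We take $0<\mu\le1/4$ and $\kappa<n$. Let $x^*$ be the minimizer and $F^*=F(x^*)$. Set

$$p=\kappa/n,\qquad q=\sqrt{\mu/\kappa}\le1/2,\qquad \Delta=F(x^{(0)})-F^*.$$

We rescale the blocks so that $L_i=1/\kappa$. Then $f$ has convexity parameter $q^2$ in the Euclidean norm, so $\frac{q^2}2\|x^{(0)}-x^*\|^2\le\Delta$. Jensen's inequality and Assumption 1 give the following standard bound.

**Lemma 1** ([Richtárik and Takáč, 2016]). *If $v$ has at most $\kappa$ nonzero blocks, then $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac12\|v\|^2$.*

At iteration $t$, the nodes together process a random set $S^{(t)}$ of at most $\kappa$ blocks. Let $p_i^{(t)}$ be the probability that $i\in S^{(t)}$, conditional on everything that happened earlier.

**Definition 1.** *The sampling is $\delta$-balanced if $|p_i^{(t)}-p|\le\delta p$ for all $i,t$. It has floor $p_0$ if $p_i^{(t)}\ge p_0$ for all $i,t$.*

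Our upper bounds assume nothing else about the sampling. For the lower bounds, the following *two-node sampling* suffices. Let $n$ be even and $\kappa\le n/2$. Each node stores $n/2$ blocks and samples uniformly from them. The batch sizes are $\tau_t$ and $\kappa-\tau_t$, where the $\tau_t$ are independent with means $r_t\kappa/2$. Blocks on the two nodes then have probabilities $r_tp$ and $(2-r_t)p$.

### 2.2 The DisAPCG Algorithm

Algorithm 1 leaves the three constants of the method free. The constant-parameter version of DisAPCG for $\mu>0$ [Ren and Zhu, 2017, Section 3] is the tuning

$$(a,b,h)=(pq,\ q,\ q).$$

> **Algorithm 1** DisAPCG with tuning $a,b\in(0,1)$ and $h>0$
>
> **Initialize:** $z^{(0)}=x^{(0)}\in\operatorname{dom}\Psi$.
>
> **for** $t=0,1,2,\dots$ **do:**
> 1. Set $y^{(t)}=\dfrac{x^{(t)}+az^{(t)}}{1+a}$ and $w^{(t)}=\dfrac{z^{(t)}+ax^{(t)}}{1+a}$.
> 2. Compute the blocks in $S=S^{(t)}$ of
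> $$\tilde z^{(t)}=\arg\min_u\ \langle\nabla f(y^{(t)}),u\rangle+\Psi(u)+\tfrac h2\|u-w^{(t)}\|^2.$$
> 3. Set $z^{(t+1)}=w^{(t)}+(\tilde z^{(t)}-w^{(t)})_S$ and $x^{(t+1)}=y^{(t)}+b(\tilde z^{(t)}-w^{(t)})_S$.

Step 1 moves every block of $x$ toward $z$, whether or not it is sampled. Step 3 corrects only the sampled blocks. The relation $a=pb$ balances these two motions, and it is the only place where the sampling probability enters.

### 2.3 Convergence Analysis

Deviations slightly below $q$ cost only a constant factor in the rate.

**Theorem 1.** *Let $0<\theta\le1/16$. If the sampling is $\delta$-balanced with $\delta\le(1-\theta)(1-\kappa/n)\sqrt{\mu/\kappa}$, then DisAPCG satisfies*

$$\mathbb E[F(x^{(t)})]-F^*\le\frac54\Big(1-\frac{\theta\sqrt{\kappa\mu}}n\Big)^t\Delta.$$

Deviations above $q$ destroy convergence, even when they are constant in time.

**Theorem 2.** *Fix $\kappa$, $\mu$, $\delta\in(\sqrt{\mu/\kappa},1)$ and $\nu\in(0,1)$. There is a constant $C$ such that the following holds for all $n\ge C$ and $t\ge16n$. Suppose that each block in a fixed set of at least $\nu n$ blocks has conditional probability $(1-\delta)p$ at every iteration. Then there is a problem satisfying Assumptions 1 and 2, with $\Delta>0$, on which DisAPCG satisfies*

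$$\Pr\big[F(x^{(t)})-F^*\ge n^{t/(8n)}\Delta\big]\ge e^{-Ct/n^2}.$$

*In particular, $\mathbb E[F(x^{(t)})]-F^*\ge e^{t/n}\Delta$.*

In this problem, $f$ is a sum of squared hinge losses, a linear term and a ridge term, and $\Psi$ imposes bound constraints. The block dimension grows with $t$, while $n,\kappa,\mu$ stay fixed. For $t=o(n^2)$ the failure has probability tending to one. Applying Theorem 2 to the two-node sampling with $r_t=1-\delta$ gives the exact threshold.

**Corollary 1.** *Fix $\kappa,\mu$ and $\delta<1$, and let $n$ be even and sufficiently large. Over all problems and $\delta$-balanced samplings, the worst expected relative error of DisAPCG decays exponentially in $t$ if $\delta<\sqrt{\mu/\kappa}$. It grows exponentially if $\delta>\sqrt{\mu/\kappa}$.*

Here is the intuition. Take a coordinate constrained to be nonnegative, and suppose its gradient is large and positive. The most that Step 2 can do is set $\tilde z=0$. The mean displacement of $x$ is then about

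$$pq(z-x)-(1-\delta)p\cdot qz=pq(\delta z-x).$$

The iterates always satisfy $x\ge qz$, with near equality just after the coordinate starts to move. If $\delta>q$, a group of such coordinates therefore keeps moving uphill, however steep the slope. Our construction uses the resulting increase in $f$ to launch a second group at a larger scale, then a third, and so on.

Decreasing $a$ removes this effect. A second obstruction then appears, which no tuning removes.

**Theorem 3.** *Let $0<\delta\le1/3$.*

*(a) With $b=h=\max\{q,3\delta^2\}$ and $a=pb/2$, Algorithm 1 satisfies, for every $\delta$-balanced sampling,*

$$\mathbb E[F(x^{(t)})]-F^*\le\frac54\Big(1-\frac1{96}\min\Big\{\frac{\sqrt{\kappa\mu}}n,\ \frac\mu{n\delta^2}\Big\}\Big)^t\Delta.$$

*(b) Let $n$ be even and $\kappa\le n/2$. For every tuning there are a quadratic problem with scalar blocks and $\Psi=0$, and a $\delta$-balanced two-node sampling with $r_t$ periodic of mean one, such that*

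$$\limsup_{t\to\infty}\big(\mathbb E[F(x^{(t)})]-F^*\big)^{1/t}\ge1-\frac{C\mu}{n\delta^2}.$$

*Here $C$ is an absolute constant. For the DisAPCG tuning, the left side exceeds one once $\delta^2\ge Cq$.*

Thus for $\delta\gtrsim(\mu/\kappa)^{1/4}$ the best contraction is $1-\Theta(\mu/(n\delta^2))$. Both the square root of $\mu$ and the gain from $\kappa$ are lost, although all blocks are equally likely on average over time.

**Remark 1.** A method that knows the $p_i^{(t)}$ can restore equality by randomly discarding samples. This is unavailable when the probabilities arise from unknown response times or an opaque scheduler. The next section handles that case.

## 3 A Checkpoint Method and Its Efficient Implementation

In Algorithm 1, the variable $z$ gives the direction of motion and also accumulates gradients. The second role makes it sensitive to sampling frequencies. We hand that role to a new variable $c$, which is updated at random *checkpoints* shared by all blocks. Define

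$$T_i(c_i,y)=\arg\min_u\ \langle\nabla_if(y),u\rangle+\tfrac{q^2}2\|u-y_i\|^2+\Psi_i(u)+\tfrac q2\|u-c_i\|^2,$$

and let $T(c,y)$ be the vector with these blocks.

> **Algorithm 2** The checkpoint method
>
> **Input:** a floor $p_0>0$.
>
> **Initialize:** $z^{(0)}=c=x^{(0)}\in\operatorname{dom}\Psi$, $b=q/8$, $a=p_0b$.
>
> **for** $t=0,1,2,\dots$ **do:**
> 1. Set $y^{(t)}=(1-a)x^{(t)}+az^{(t)}$.
> 2. For each $i\in S^{(t)}$, go in order through the checkpoints $\bar y$ that block $i$ has not yet processed, and set $c_i\leftarrow\frac12\big(c_i+T_i(c_i,\bar y)\big)$.
> 3. Set $z_i^{(t+1)}=T_i(c_i,y^{(t)})$ for $i\in S^{(t)}$, and $z_i^{(t+1)}=z_i^{(t)}$ otherwise.
> 4. Set $x^{(t+1)}=y^{(t)}+b(z^{(t+1)}-z^{(t)})$.
> 5. With probability $p_0/4$, independently, record $y^{(t)}$ as a checkpoint.

The method evaluates partial gradients only for blocks that the sampling supplies.

**Theorem 4.** *For every sampling with floor $p_0$, Algorithm 2 satisfies*

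$$\mathbb E[F(x^{(t)})]-F^*\le\frac52\Big(1-\frac{p_0}{12}\sqrt{\frac\mu\kappa}\Big)^t\Delta.$$

For $p_0=\Omega(\kappa/n)$, this is the rate that DisAPCG has under exactly equal sampling, up to a constant. The proof uses a potential that Steps 3 and 4 cannot increase, whichever blocks are sampled.

The overhead is small, and a change of variables in the style of Lee and Sidford [2013] avoids the dense update in Step 1.

**Proposition 1.** *Consider Algorithm 2 under a sampling with floor $p_0$.*

*(i) The iterates $x,y,z$ are unchanged if Step 2 is deleted and each checkpoint immediately sets $c\leftarrow\frac12(c+T(c,y^{(t)}))$.*

*(ii) The first $t$ iterations use at most $\frac54\kappa t$ partial gradients in expectation. At any time, the expected number of checkpoints still needed is at most $(2+\ln n)/4$.*

*(iii) We have $x^{(t)}=z^{(t)}+(1-a)^tv^{(t)}$ and $y^{(t)}=z^{(t)}+(1-a)^{t+1}v^{(t)}$, where $v^{(0)}=0$ and*

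$$v^{(t+1)}=v^{(t)}-(1-b)(1-a)^{-t-1}(z^{(t+1)}-z^{(t)}).$$

## 4 Application to Primal-dual ERM Problem

Let $A=[A_1,\dots,A_n]$ have columns in $\mathbb R^d$ of norm at most $R$, and let the convex losses $\phi_i$ be $1/\gamma$-smooth. The dual of minimizing $\frac1n\sum_i\phi_i(A_i^\top w)+\frac\lambda2\|w\|^2$ is to minimize

$$F(x)=\frac1{2\lambda n^2}\|Ax\|^2+\frac1n\sum_i\phi_i^*(-x_i).$$

After moving $\frac\gamma{2n}\|x\|^2$ into $f$, the assumptions hold with $L_i=\frac{R^2+\lambda\gamma n}{\lambda n^2}$ and $\mu=\frac{\lambda\gamma n}{R^2+\lambda\gamma n}$. In the original coordinates,

$$T_i(c_i,y)=\arg\min_u\ \frac{A_i^\top Ay}{\lambda n^2}\,u+\frac1n\phi_i^*(-u)+\frac{q\kappa L_i}2(u-c_i)^2.$$

A checkpoint therefore consists only of the vector $Ay\in\mathbb R^d$. Every node already obtains this vector in each iteration, so with shared coins the checkpoints need no additional communication. For $p_0=\Omega(\kappa/n)$, Theorem 4 gives expected dual suboptimality $\epsilon\Delta$ after

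$$O\Big(\frac1{\sqrt\kappa}\Big(n+\sqrt{\frac{nR^2}{\lambda\gamma}}\Big)\log\frac1\epsilon\Big)$$

iterations.

For a sense of scale, take the RCV1 setting of Ren and Zhu, with $n=677{,}399$, $\kappa=1600$ and $\lambda=10^{-8}$, and suppose $R=\gamma=1$. Theorem 1 covers deviations of about $0.2\%$. Theorem 3(a) keeps $b=q$ up to about $2.6\%$. These figures are guarantees, not measurements. The function in Theorem 2 is not quadratic, so we do not claim that this dual problem diverges at $0.2\%$.

## 5 Conclusions

DisAPCG tolerates a relative sampling imbalance of $\sqrt{\mu/\kappa}$, and its best retuning tolerates order $(\mu/\kappa)^{1/4}$. Acceleration itself needs only a lower bound on the probabilities. We leave open the exact threshold for quadratic $f$ and the case $\mu=0$.

## References

[Allen-Zhu et al., 2016] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

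[Assran and Rabbat, 2020] M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *arXiv:2002.12414*, 2020.

[Banman et al., 2022] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. *arXiv:2203.11992*, 2022.

[Carmon et al., 2022] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

[Fercoq and Richtárik, 2015] O. Fercoq and P. Richtárik. Accelerated, parallel and proximal coordinate descent. *SIAM Journal on Optimization*, 2015.

[Gannot, 2022] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 2022.

[Hanzely and Richtárik, 2019] F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. *AISTATS*, 2019.

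[Kovalev et al., 2020] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[Lee and Sidford, 2013] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.

[Lin et al., 2014] Q. Lin, Z. Lu, and L. Xiao. An accelerated proximal coordinate gradient method and its application to regularized empirical risk minimization. *arXiv:1407.1296*, 2014.

[Lin et al., 2015] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

[Nesterov, 2012] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.

[Qu and Richtárik, 2016] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: algorithms and complexity. *Optimization Methods and Software*, 2016.

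[Ren and Zhu, 2017] Y. Ren and J. Zhu. Distributed accelerated proximal coordinate gradient methods. *IJCAI*, 2017.

[Richtárik and Takáč, 2016] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 2016.

[Shalev-Shwartz and Zhang, 2014] S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *ICML*, 2014.

[Vasin et al., 2023] A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optimization Methods and Software*, 2023.

## Appendix

### A Preliminaries

When analyzing one iteration, we drop the index $t$, mark the next iterate by a prime, and write $\mathbb E_t$ for expectation given the past.

A *lifted point* is a vector $u$ together with heights $\hat u_i\ge\Psi_i(u_i)$. Lifted points form a convex set, which is a product over the blocks. We give $x^{(0)}=z^{(0)}$, $x^*$ and each $\tilde z$ their exact heights $\Psi_i(\cdot)$. All other heights follow the same affine formulas as the points.

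**Lemma 2.** *For Algorithm 1, let $\xi^{(0)}=x^{(0)}$ and $\xi'=\frac{(1-ab)\xi+a(1+b)z}{1+a}$. Whatever sets are sampled, $x,y,z,w,\xi$ are lifted points, and, heights included,*

$$x=bz+(1-b)\xi,\qquad y=bw+(1-b)\xi'.$$

*Proof.* Suppose that $z,\xi$ are lifted and the first identity holds. Then $x,y,w,\xi'$ are convex combinations of them, and

$$(1+a)(y-bw)=(1-ab)x+(a-b)z=(1-b)\big[(1-ab)\xi+a(1+b)z\big].$$

This is the second identity. Each block of $z'$ comes from $w$ or $\tilde z$, and $x'-bz'=y-bw$. The induction is complete. ∎

Let $g=\nabla f(y)$ and $d=h(\tilde z-w)$, so that $-g-d\in\partial\Psi(\tilde z)$. For a lifted point $u$, define

$$\begin{aligned}
\hat F(u)&=f(u)+\textstyle\sum_i\hat u_i-F^*\ \ge\ F(u)-F^*,\\
\ell(u)&=f(y)+\langle g,u-y\rangle+\textstyle\sum_i\hat u_i-F^*,\\
D_i(u)&=\hat u_i-\Psi_i(\tilde z_i)+\langle g_i+d_i,u_i-\tilde z_i\rangle\ \ge\ 0,
\end{aligned}$$

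and let $D=\sum_iD_i$. The functions $\ell$ and $D$ are affine in the lifted point, $\ell(y)=\hat F(y)$, and

$$\ell(u)-\ell(\bar u)=D(u)-D(\bar u)-\langle d,u-\bar u\rangle. \tag{2}$$

### B Proofs of Theorems 1 and 3(a)

**Lemma 3.** *Let $a\le1/2$, $q\le b=h\le1/2$, $0<\theta\le q^2/(16b^2)$ and $\delta>0$. Put*

$$\omega=\frac a{pb}\cdot\frac{1-b+\theta b}{1-a+\theta a},$$

*and suppose that*

$$\omega\le1-\delta,\qquad \delta^2\le(1-\delta)(1-\omega)\frac b{1-b}. \tag{3}$$

*Then every $\delta$-balanced sampling gives $\mathbb E[F(x^{(t)})]-F^*\le\frac54(1-\theta a)^t\Delta$.*

*Proof.* Translate so that $x^*=0$. Set

$$\hat a=\frac a{1-a+\theta a},\qquad\lambda=\theta\hat a,\qquad\beta=\frac{\hat a}p=\frac{\omega b}{1-b+\theta b}.$$

Then $\theta\le1/16$, $\theta a\le\lambda\le a/8$ and $\beta\le2b$. Our potential is $V=\hat F(x)+V_1+V_2$, where

$$V_1=\frac{b\beta\theta}{4(1+b)}\|x+z\|^2,\qquad V_2=\frac{b\beta(2-\theta)}{4(1-b)}\|z-x\|^2.$$

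*The mixing step.* Let $u=w-y=\frac{1-a}{1+a}(z-x)$, so that $y-x=\frac a{1-a}u$. Assumption 2 gives $\ell(x)\le\hat F(x)$ and $\ell(x^*)\le-\frac{q^2}2\|y\|^2$. By (2),

$$\begin{aligned}
\hat F(y)&\le\hat F(x)+\tfrac a{1-a}\big[D(w)-D(y)-\langle d,u\rangle\big],\\
\hat F(y)&\le D(y)-\langle d,y\rangle-\tfrac{q^2}2\|y\|^2.
\end{aligned}$$

Combine these with weights $1-\lambda$ and $\lambda$. We have $(1-\lambda)\frac a{1-a}=\hat a$, and Lemma 2 gives $D(y)\ge bD(w)$. Hence

$$\hat F(y)\le(1-\lambda)\hat F(x)+pb\omega D(w)-p\beta\langle d,u+\theta y\rangle-\tfrac{\lambda q^2}2\|y\|^2. \tag{4}$$

*The sampled blocks.* Since $x'=y+d_S$, Lemma 1 and (2) give

$$\hat F(x')\le\hat F(y)-\sum_{i\in S}\big[bD_i(w)+\tfrac12\|d_i\|^2\big].$$

Also $x+z=2y+u$, $x'+z'=2y+u+\frac{1+b}bd_S$, and $z'-x'=u+\frac{1-b}bd_S$. Expanding the squares,

$$V_1'+V_2'=V_1+\Big(\frac{1-a}{1+a}\Big)^2V_2+\sum_{i\in S}\big[\beta\langle d_i,u_i+\theta y_i\rangle+\tfrac\omega2\|d_i\|^2\big].$$

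Put $r_i=p_i^{(t)}/p$. Taking expectations and using (4),

$$\mathbb E_tV'\le(1-\lambda)\hat F(x)+V_1+\Big(\frac{1-a}{1+a}\Big)^2V_2-\frac{\lambda q^2}2\|y\|^2+E,$$

$$E=p\sum_i\Big[-b(r_i-\omega)D_i(w)-\frac{r_i(1-\omega)}2\|d_i\|^2+\beta(r_i-1)\langle d_i,u_i+\theta y_i\rangle\Big].$$

*Absorbing the imbalance.* By (3), $r_i\ge\omega$, so the first term in the brackets is nonpositive. Maximizing the other two over $d_i$ and using (3) again,

$$E\le\frac{p\beta^2\delta^2\|u+\theta y\|^2}{2(1-\delta)(1-\omega)}\le\frac{\hat a\beta b}{1-b}\big(\|u\|^2+\theta^2\|y\|^2\big)\le\frac{4aV_2}{(2-\theta)(1+a)^2}+4\lambda\theta b^2\|y\|^2.$$

The last step uses $\hat a(1-a)^2\le a$. The total coefficient of $V_2$ is now

$$1-\frac{4a(1-\theta)}{(2-\theta)(1+a)^2}\le1-\frac a2\le1-2\lambda.$$

Moreover, $\|x+z\|^2\le8\|y\|^2+2\|u\|^2$ gives $\lambda V_1\le4\lambda\theta b^2\|y\|^2+\lambda V_2$. Since $8\theta b^2\le q^2/2$, we conclude that $\mathbb E_tV'\le(1-\lambda)V$. Initially $V\le\Delta+2\theta b^2\|x^{(0)}\|^2\le\frac54\Delta$. ∎

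*Proof of Theorem 1.* We may assume $\delta>0$. For the tuning $(pq,q,q)$,

$$1-\omega=\frac{(1-\theta)(1-p)q}{1-a+\theta a}\ge\delta.$$

Since $\delta\le q$, we also have $(1-\delta)\frac q{1-q}\ge\delta$. Thus (3) holds. ∎

*Proof of Theorem 3(a).* Here $a\le b\le1/2$, so $\omega\le1/2$ and $(1-\delta)(1-\omega)\ge1/3$. As $b\ge3\delta^2$, condition (3) holds. Taking $\theta=q^2/(16b^2)$ gives $\theta a=pq^2/(32b)$, which yields the stated rate. ∎

### C Proof of Theorem 2

In this section, implied constants depend only on $\kappa,\mu,\delta,\nu$. Let $I$ be the undersampled set, $m=|I|$, $\gamma=\delta-q$ and $a=pq$. Take $n$ large enough that $p\le\gamma/2$, and set

$$T=\Big\lfloor\frac{\gamma\nu(1-\delta)}{1024\,p}\Big\rfloor,\qquad B=\frac{pq(1-\delta)mT}4,\qquad\zeta=\frac{pT\gamma}{32},\qquad\Gamma=n^{1/4}.$$

Thus $T,B=\Theta(n)$ with $T\le n$, and $\zeta=\Theta(1)$ with $\zeta<1/2$.

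**The problem.** Each block has coordinates $x_i^1,\dots,x_i^{t+1}$, and $\Psi$ is the indicator of the constraints $0\le x_i^j\le\Gamma^{j-1}$. Define

$$X^j(x)=\Gamma^{1-j}\sum_{i\in I}x_i^j,\qquad H_j(x)=\Gamma^{j-1}\Big(X^j(x)-B-\frac\zeta2X^{j+1}(x)\Big)_+,$$

with $X^{t+2}=0$, and let

$$f(x)=\frac{q^2}2\|x\|^2-2qX^1(x)+\frac1{16\kappa}\sum_{j=1}^{t+1}H_j(x)^2.$$

This function is $q^2$-strongly convex. Its block Lipschitz constants are at most $q^2+\frac1{8\kappa}(1+\frac\zeta{2\Gamma})^2\le1/\kappa$. Start at $x^{(0)}=0$, so that $F(x^{(0)})=0$ and $0<\Delta\le2qm$. For $i\in I$,

$$\frac{\partial f}{\partial x_i^j}=q^2x_i^j+\frac{H_j}{8\kappa}-G_j,\qquad G_1=2q,\quad G_{j+1}=\frac{\zeta H_j}{16\kappa\Gamma}. \tag{5}$$

Write $Y_s^j,W_s^j,Z_s^j,\tilde Z_s^j,\Xi_s^j$ for the values of $X^j$ at $y,w,z,\tilde z,\xi$ in iteration $s$. They are nonnegative by Lemma 2. Let $\sigma_0=0$, and let $\sigma_j$ be the first $s$ with $Y_s^j>B$.

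Before time $\sigma_j$ we have $H_j(y)=0$. By (5), coordinate $j+1$ of $x,z,\xi$ is therefore zero up to and including time $\sigma_j$. In particular, the finite $\sigma_j$ are strictly increasing. Call coordinate $j$ *live* at time $s$ if $0\le s-\sigma_{j-1}\le4T$.

**Deterministic bounds.** Fix a live coordinate, drop its superscript, and let $l=s-\sigma_{j-1}$. The quantity $\max\{Z,\Xi\}$ increases by at most $\kappa$ per iteration, and $\Xi_{s+1}\le\Xi_s+2aZ_s$. Hence

$$Z_s,W_s\le\kappa l,\qquad\Xi_{s+1}\le2a\kappa l^2\le\frac{\gamma B}8,\qquad Y_s\le qW_s+\Xi_{s+1}\le2q\kappa l. \tag{6}$$

Here we used the choice of $T$ and $B\ge\nu(1-\delta)q\kappa T/4$. The last bound shows that consecutive $\sigma_j$ are at least $\nu(1-\delta)T/8$ apart. So only $O(1)$ coordinates are live at any time.

**The drift.** Put $R_s=Z_{s+1}-W_s$. Then $|R_s|\le\kappa$ and $\mathbb E_sR_s=(1-\delta)p(\tilde Z_s-W_s)$. Algorithm 1 gives

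$$(1+a)(Y_{s+1}-Y_s)=a(W_s-Y_s)+(q+a)R_s.$$

Using $qW_s\ge Y_s-\Xi_{s+1}$ and (6), a live coordinate satisfies

$$\begin{aligned}
(1+a)\,\mathbb E_s[Y_{s+1}-Y_s]&\ge pq\big[(\delta-p)W_s-Y_s+(1-\delta)\tilde Z_s\big]\\
&\ge p\Big[\frac\gamma2Y_s-\frac\gamma8B+q(1-\delta)\tilde Z_s\Big].
\end{aligned}$$

Consequently,

$$\mathbb E_s[Y_{s+1}-Y_s]\ge\begin{cases}2\zeta B/T&\text{if }Y_s\ge B/2,\\ 7B/(4T)&\text{if }\tilde Z_s=m.\end{cases} \tag{7}$$

**The noise.** Let $M_s$ be the vector whose $j$th entry is $Y^j_{s+1}-\mathbb E_sY^j_{s+1}$ if $j$ is live at time $s$, and zero otherwise. These vectors are martingale differences of norm $O(1)$.

Divide time into consecutive epochs of length $T$. Call an epoch *good* if all partial sums of $M_s$ from its beginning have norm at most $\zeta B/4$. By Doob's maximal inequality, each epoch is good with conditional probability $1-O(T/B^2)=1-O(1/n)$. All epochs meeting $[0,t)$ are therefore good with probability at least $e^{-O(t/n^2)}$.

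We work on this event and consider only times up to $t$. An interval of length at most $2T$ meets at most three epochs, so the noise summed over it has norm at most $\zeta B$.

**The cascade.** We prove two claims.

*Claim 1. If $j\ge1$ and $\sigma_j\le\sigma_{j-1}+2T$, then $Y^j\ge B/2$ on $[\sigma_j,\sigma_j+2T]$, and $Y^j\ge(1+\zeta)B$ on $[\sigma_j+T,\sigma_j+2T]$.*

Coordinate $j$ is live throughout. Induction on $s$ with the first case of (7) gives

$$Y_s^j\ge B+2\zeta B\,\frac{s-\sigma_j}T-\zeta B\ge B/2,$$

which proves both statements.

*Claim 2. If $\sigma_j+2T\le t$, then $\sigma_{j+1}\le\sigma_j+2T$.*

We use induction on $j\ge0$. Suppose that $\sigma_{j+1}>\sigma_j+2T$, and take $s\in[\sigma_j+T,\sigma_j+2T)$. Then $Y_s^{j+1}\le B$, so $H_{j+1}(y^{(s)})=0$. For $j\ge1$, the induction hypothesis and Claim 1 give $H_j(y^{(s)})\ge\Gamma^{j-1}\zeta B/2$. For large $n$ it follows that

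$$G_{j+1}\ge\frac{\zeta^2B}{32\kappa\Gamma^2}\,\Gamma^j\ge2q\Gamma^j.$$

For $j=0$, the bound $G_1\ge2q$ holds by definition.

By (5), the partial derivatives in coordinate $j+1$ are at most $-q\Gamma^j$ on $I$. Since $\tilde z$ is the projection of $w-g/q$ onto the box, $\tilde Z_s^{j+1}=m$. The second case of (7) now gives $Y^{j+1}_{\sigma_j+2T}\ge\frac74B-\zeta B>B$, a contradiction.

**Conclusion.** Let $J\le t$ be the largest index with $\sigma_J\le t$. Claim 2 gives $t<\sigma_J+2T\le2T(J+1)$ and $\sigma_J\le\sigma_{J-1}+2T$. By Claim 1 and (6),

$$X^J(x^{(t)})\ge Y_t^J-aZ_t^J\ge B/2-O(1)\ge B/4.$$

The Cauchy–Schwarz inequality gives $\|x^{(t)}\|^2\ge\Gamma^{2J-2}B^2/(16m)$. On the box, $F(x)\ge\frac{q^2}2\|x\|^2-2qm$, and $F^*\le0$. Therefore

$$\frac{F(x^{(t)})-F^*}\Delta\ge\frac{qB^2}{64m^2}\,n^{(J-1)/2}-1.$$

For $t\ge16n$ we have $(J-1)/2>t/(4n)-1\ge t/(8n)+1$. Since $B/m=\Theta(1)$, the right side is at least $n^{t/(8n)}$ for large $n$. Multiplying by the probability $e^{-O(t/n^2)}$ gives the bound on the expectation. ∎

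### D Proof of Theorem 3(b)

Let $e$ be the normalized indicator vector of the first node, and let $k_0=pq^2=\mu/n$. For $k\in[k_0,1/4]$, take

$$f(x)=\frac{q^2}2\|x\|^2+\frac12\Big(\frac kp-q^2\Big)\langle e,x\rangle^2,\qquad x^{(0)}=e.$$

The diagonal of the Hessian is at most $q^2+2k/\kappa\le1/\kappa$, so both assumptions hold. Put

$$\varrho=\frac{1-a}{1+a},\qquad\varphi=1-\varrho,\qquad\eta=\frac bh,\qquad\chi=\frac{a(1-b)}{(1+a)h}.$$

Under the two-node sampling, $\mathbb Ex^{(t)}=x_te$ and $\mathbb Ey^{(t)}=y_te$ for scalars $x_t,y_t$. With $v_t=y_t-x_t$, we have $y_0=1$, $v_0=0$, and

$$v_{t+1}=\varrho v_t-\chi kr_ty_t,\qquad x_{t+1}=(1-\eta kr_t)y_t,\qquad y_{t+1}=x_{t+1}+v_{t+1}. \tag{8}$$

By Jensen's inequality, $\mathbb E[F(x^{(t)})]-F^*\ge q^2x_t^2/2$.

When $r_t\equiv1$, we have $\sum_ty_ts^{-t}=s(s-\varrho)/P(s)$, where

$$P(s)=(s-1+\eta k)(s-\varrho)+\chi ks.$$

Since $P(\varrho)\ne0$, every nonzero root of $P$ is a pole. If $\eta k\ne1$, then $\limsup|x_t|^{1/t}$ is thus the largest modulus of a root.

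Let $c_0$ be a small absolute constant, fixed below, and let $M=c_0^{-4}$. We distinguish four cases. The first three use $r_t\equiv1$. In Cases 2 and 3 we may assume $k_0<1/16$, since otherwise the claimed bound is vacuous.

*Case 1: $\eta>16$ or $\chi>32$.* Choose $k\in[1/8,1/4]$ with $\eta k\ne1$. Then $P(-1)=(2-\eta k)(1+\varrho)-\chi k<0$, so $P$ has a root below $-1$. In the remaining cases, $\eta\le16$ and $\chi\le32$.

*Case 2: $\varphi\le16k_0$.* Choose $k=k_0$. The product of the roots is $\varrho(1-\eta k_0)\ge1-32k_0$, which suffices.

*Case 3: $\chi\le M\varphi/\delta^2$.* Choose $k=k_0$. The roots satisfy

$$(1-s_1)+(1-s_2)=P'(1)\ge\varphi,\qquad(1-s_1)(1-s_2)=k_0(\eta\varphi+\chi).$$

One of the numbers $|1-s_j|$ is at least $\varphi/2$. The other is then at most $2k_0(16+M/\delta^2)$, which suffices.

*Case 4: $\varphi>16k_0$ and $\chi>M\varphi/\delta^2$.* Put $\varepsilon=c_0\delta$ and $\Omega=\sqrt{\chi k}$. For every $k\in[\varphi/16,\varphi/4]$,

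$$\Omega\le16c_0\varepsilon,\qquad\varphi\le4c_0\varepsilon\Omega,\qquad\eta k\le4\varphi.$$

As $k$ ranges over this interval, $\Omega$ varies by a factor of two. We can therefore choose $k$ so that $T=\pi/\Omega$ is an integer, and $T\ge3$ for small $c_0$. Let $r_t=1+\varepsilon\sin(2\Omega t)$ and

$$A_t=\exp(\mathrm i\Omega t)\,(y_t+\mathrm iv_t/\Omega).$$

Substituting in (8) gives, with absolute implied constants,

$$A_{t+1}=A_t-\frac{\mathrm i\varepsilon\Omega}2\sin(2\Omega t)\big(A_t+\exp(2\mathrm i\Omega t)\bar A_t\big)+O(\varphi+\Omega^2)|A_t|.$$

The last coefficient is $O(c_0\varepsilon\Omega)$. Within a period, $A_t$ thus changes by a relative amount $O(\varepsilon)$. Replacing it in the increments by its value at the start of the period costs a total relative error $O(\varepsilon^2)=O(c_0\varepsilon)$.

Over a period, $\sum\sin(2\Omega t)=0$ and $\sum\sin(2\Omega t)\exp(2\mathrm i\Omega t)=\mathrm iT/2$. Hence

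$$A_{(l+1)T}=A_{lT}+\frac{\pi\varepsilon}4\bar A_{lT}+O(c_0\varepsilon)|A_{lT}|.$$

Fix $c_0$ so that the error is at most $\frac\varepsilon4|A_{lT}|$ and $\eta k\le1/2$. Then the cone $|\operatorname{Im}A|\le\operatorname{Re}A$ is preserved from period to period, and $\operatorname{Re}A$ grows by a factor of at least $1+0.4\varepsilon$ each time. Since $A_0=1$ and $|x_{lT+1}|=(1-\eta k)\operatorname{Re}A_{lT}$, the error grows exponentially.

Finally, the DisAPCG tuning has $\eta=1$, $\chi\le1$, $\varphi\ge pq$ and $\chi/\varphi=(1-q)/(2q)$. It falls in Case 4 once $\delta^2\ge Cq$ for a large absolute constant $C$. ∎

### E Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* The map $T_i$ depends on $c$ only through $c_i$, and Step 2 brings $c_i$ up to date before it is used. This proves (i).

Each checkpoint causes at most $n$ evaluations, and $np_0\le\kappa$. This gives the first bound in (ii). A checkpoint recorded $l$ iterations ago is still needed with probability at most $\min\{1,n(1-p_0)^l\}$. These probabilities sum to at most $(2+\ln n)/p_0$, which gives the second bound.

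Part (iii) follows from $y-z=(1-a)(x-z)$ and $x'-z'=y-z-(1-b)(z'-z)$. ∎

*Proof of Theorem 4.* We analyze the version in Proposition 1(i). Move the term $\frac{q^2}2\|\cdot\|^2$ from $f$ to $\Psi$. The new $f$ still lies above its tangent planes at points of $\operatorname{dom}\Psi$ and satisfies Lemma 1. The new $\Psi$ is $q^2$-strongly convex.

Define heights, $g$, $\hat F$, $\ell$ and $D$ as in Appendix A for this splitting, with

$$\tilde z=T(c,y),\qquad d=q(\tilde z-c).$$

Again $-g-d\in\partial\Psi(\tilde z)$ and (2) holds. In addition, $D(x^*)\ge\frac{q^2}2\|\tilde z-x^*\|^2$. All iterates are lifted points, because $x=bz+(1-b)\xi$ with $\xi^{(0)}=x^{(0)}$ and $\xi'=(1-a)\xi+az$.

Put $e=z-\tilde z$, and consider the potential

$$V=\hat F(x)+\frac{bq}2\|z-c\|^2+\frac{q^2(1+q)}2\|c-x^*\|^2.$$

*The mixing step.* We have $\hat F(y)=(1-a)\ell(x)+a\ell(z)$, $\ell(x)\le\hat F(x)$ and $\ell(x^*)\le0$. By (2), replacing $x$ by $y$ changes $V$ by at most

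$$-a\hat F(x)+aD(z)-\frac{aq^2}2\|\tilde z-x^*\|^2-a\langle d,z-x^*\rangle, \tag{9}$$

where

$$-\langle d,z-x^*\rangle=\frac q2\big(\|c-x^*\|^2-\|\tilde z-x^*\|^2+\|e\|^2-\|z-c\|^2\big).$$

*The sampled blocks.* Here $x'=y-be_S$. By Lemma 1 and (2), $\hat F$ changes by at most

$$\sum_{i\in S}\Big[-bD_i(z)+b\langle d_i,e_i\rangle+\frac{b^2}2\|e_i\|^2\Big].$$

The second term of $V$ changes by $\sum_{i\in S}[-b\langle d_i,e_i\rangle-\frac{bq}2\|e_i\|^2]$. Each sampled block therefore contributes

$$-bD_i(z)-\frac{b(q-b)}2\|e_i\|^2\le0.$$

Because of this sign, the floor is all we need. As $a=p_0b$, the expected change is at most

$$-aD(z)-\frac{a(q-b)}2\|e\|^2. \tag{10}$$

*The checkpoint.* If $c'=(c+\tilde z)/2$, then

$$\begin{aligned}
\|z'-c'\|^2-\|z'-c\|^2&\le\tfrac12\|z'-\tilde z\|^2\le\tfrac12\|e\|^2,\\
\|c'-x^*\|^2-\|c-x^*\|^2&=\tfrac12\big(\|\tilde z-x^*\|^2-\|c-x^*\|^2\big)-\tfrac14\|\tilde z-c\|^2.
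\end{aligned}$$

This happens with probability $p_0/4=2a/q$, so the expected change is at most

$$\frac{aq}{16}\|e\|^2+\frac{aq(1+q)}2\big(\|\tilde z-x^*\|^2-\|c-x^*\|^2\big)-\frac{aq}4\|\tilde z-c\|^2. \tag{11}$$

Add (9), (10) and (11). The terms in $D(z)$ and $\|\tilde z-x^*\|^2$ cancel, and $b=q/8$ gives

$$\mathbb E_tV'-V\le-a\hat F(x)-\frac{aq^2}2\|c-x^*\|^2-\frac{aq}2\|z-c\|^2-\frac{aq}4\|\tilde z-c\|^2+\frac{aq}8\|e\|^2.$$

Since $\|e\|^2\le2\|z-c\|^2+2\|\tilde z-c\|^2$, the right side is at most $-\frac a{1+q}V\le-\frac{p_0q}{12}V$. Initially $V\le(2+q)\Delta\le\frac52\Delta$, and the theorem follows. ∎
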